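# On the smallest exceptional set in Lesche's condition for Rényi's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jizba and Arimitsu showed that Rényi's entropy on $n$ microstates obeys Lesche's condition once a set of vanishing Bhattacharyya measure is discarded. We determine how small that set can be, optimizing over all Borel sets. Fix an $l_1$ radius $0<\delta<2$ and a tolerance $\varepsilon\ln n$ with $0<\varepsilon<1$. As $n\to\infty$, minus the logarithm of the least measure is asymptotic to an explicit constant times $n^{1/\alpha+\varepsilon(1-1/\alpha)}$ if $1<\alpha<\infty$, $n^\varepsilon\ln n$ if $\alpha=\infty$, and $n\ln n$ if $0<\alpha<1$. In the last case we also find the term of order $n$. The results extend to symmetric Dirichlet measures with a fixed parameter, and for finite orders we also treat constant and vanishing tolerances. If the perturbed distribution is unrestricted, the points of instability at tolerance $\varepsilon\ln n$ have exponentially small measure for $\alpha<1$, but measure tending to one for $\alpha>1$.

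## I. Introduction

The probabilities of the microstates of a large system are never known exactly. An entropy computed from them is useful only if small errors in the probabilities have a small effect on its value. Since the number of microstates is enormous, this should hold uniformly in that number.

The question is pressing for Rényi entropies [1], which govern optimal coding with exponential costs and the scaling of multifractals [2]. Lesche [3] made uniform continuity a criterion of observability. He found that Shannon's entropy meets it and that Rényi entropies of order $\alpha\ne1$ do not (see also [4]).

Jizba and Arimitsu [5] replied that the criterion does hold outside a set whose Bhattacharyya measure tends to zero. From Lévy's lemma they bounded this measure by $4\exp(-cn^{\gamma})$ with $\gamma<1/\alpha$ when $\alpha>1$, and by $4e^{-cn}$ when $\alpha<1$. Lesche maintained his objection for thermodynamic systems [6]. Later work restricted the admissible distributions [7], changed the metric [8], or sharpened the continuity bounds at fixed $n$ [9].

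Meanwhile the tails of $l_q$ norms on spheres have become well understood [10–13], as has the condensation behind them [14]. Such estimates can improve the upper bounds of [5], since they measure one particular set. They do not say whether a better chosen set could be much smaller. We know of no earlier lower bound that applies to every choice.

In this paper we prove matching upper and lower bounds. Let $m_n$ be the least Bhattacharyya measure that must be discarded so that any two remaining distributions within $l_1$ distance $\delta$ differ in entropy by at most $\varepsilon\ln n$. For fixed $0<\varepsilon<1$ and $0<\delta<2$ we show that

$$
-\ln m_n\sim\begin{cases}
\big[\Gamma(\alpha+\tfrac12)/\sqrt\pi\,\big]^{1/\alpha}\,n^{1/\alpha+\varepsilon(1-1/\alpha)}, & 1<\alpha<\infty,\\[1mm]
(1-\varepsilon)\,n^{\varepsilon}\ln n, & \alpha=\infty,\\[1mm]
\dfrac{\varepsilon(1-\alpha)}{2\alpha}\,n\ln n, & 0<\alpha<1.
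\end{cases}\tag{1}
$$

Section II states the optimization problem, and Section III collects the probabilistic tools. Section IV proves a more general form of (1) and finds how far the prior may be changed before the conclusion of [5] fails. Section V treats unrestricted perturbations, for which that conclusion is reversed when $\alpha>1$.

## II. Lesche's criterion with an exceptional set

Let $\mathbb P_n$ be the set of distributions $P=(p_1,\dots,p_n)$, and let

$$
I_\alpha(P)=\frac1{1-\alpha}\ln\sum_ip_i^\alpha,\qquad I_\infty(P)=-\ln\max_ip_i .
$$

Throughout, $\alpha\in(0,\infty]\setminus\{1\}$ and $\delta\in(0,2)$ are fixed. Given a tolerance $t>0$, we call a pair $P,Q$ *critical* if

$$
\|P-Q\|_1\le\delta\quad\text{and}\quad|I_\alpha(P)-I_\alpha(Q)|>t .
$$

A Borel set is *exceptional* if it contains at least one member of every critical pair.

A family of Borel sets $A_n\subset\mathbb P_n$, $n\ge2$, is *stable* if for every $\varepsilon>0$ there is a $\delta$ such that no $A_n$ contains a critical pair at tolerance $\varepsilon\ln n$. Lesche's criterion asks that the family $\mathbb P_n$ itself be stable.

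For a probability measure $\mu_n$ on $\mathbb P_n$, the extent of the instability can be measured in two ways:

$$
\begin{aligned}
m_n&=m_n(t,\delta)=\inf\{\mu_n(\mathcal E):\ \mathcal E\text{ is exceptional}\},\\
u_n&=u_n(t,\delta)=\mu_n\{P:\ P\text{ belongs to some critical pair}\}.
\end{aligned}
$$

The second set is $\sigma$-compact and hence measurable. The argument of [5] requires both $P$ and $Q$ to be typical, so it bounds $m_n$.

All limits are taken as $n\to\infty$, and $t$ may depend on $n$. The letter $\eta$ denotes a small fixed number, sent to zero after $n\to\infty$. Positive constants $c,C$ may depend on fixed parameters, including $\eta$, but not on $n$. The constant in $O(\eta)$ does not depend on $\eta$.

## III. Rényi entropies of random distributions

### A. Bhattacharyya and Dirichlet measures

Fix $a>0$, put $\theta=an$, and let $\mu_n$ have density proportional to $\prod_ip_i^{a-1}$. The choice $a=\frac12$ makes $(\sqrt{p_i})$ uniform on the positive orthant of the sphere, so it is the Bhattacharyya measure. The choice $a=1$ is Lebesgue measure.

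Let $X_i$ be independent with density $x^{a-1}e^{-x}/\Gamma(a)$, and let $S=\sum_{i\le n}X_i$. Then $P=X/S$ has law $\mu_n$ and is independent of $S$. We use the standard facts that $\ln\Pr(X_1\ge x)\sim-x$ as $x\to\infty$, that $\Pr(S\ge\theta)\to\frac12$, and that

$$
\Pr(\theta\le S\le\theta+1)\ge \frac c{\sqrt n},\qquad
\Pr(|S/\theta-1|\ge x)\le2e^{-\theta x^2/4}\quad(0<x\le1).\tag{2}
$$

For finite $\alpha$ we write

$$
g=\mathbb EX_1^\alpha=\frac{\Gamma(a+\alpha)}{\Gamma(a)},\qquad
v^2=\operatorname{Var}\Big(\frac{X_1^\alpha}g-\frac{\alpha X_1}a\Big)=\frac{\Gamma(a+2\alpha)\Gamma(a)}{\Gamma(a+\alpha)^2}-1-\frac{\alpha^2}a>0 .
$$

### B. Deviations of sums

We need two known estimates. Let $Y_i$ be independent, identically distributed and centered, with variance $s^2>0$ and a finite third absolute moment. Let $y/\sqrt n\to\infty$.

If $\ln\Pr(Y_1\ge x)\sim-qx^{1/\alpha}$ with $q>0$ and $1<\alpha<\infty$, then

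$$
-\ln\Pr\Big(\sum_{i\le n}Y_i\ge y\Big)\sim\min_{0\le z\le y}\Big[qz^{1/\alpha}+\frac{(y-z)^2}{2s^2n}\Big].\tag{3}
$$

This goes back to Nagaev [15]. It combines Theorems 1–3 of [16], by passing to subsequences and using monotonicity in $y$. For $y\ge cn$ the right side is asymptotic to $qy^{1/\alpha}$.

If instead $\mathbb Ee^{\lambda Y_1}<\infty$ for some $\lambda>0$, and $y=o(n)$, then

$$
-\ln\Pr\Big(\sum_{i\le n}Y_i\ge y\Big)\sim\frac{y^2}{2s^2n}.\tag{4}
$$

This is the one-sided moderate deviation estimate. It follows from $\ln\mathbb Ee^{\lambda Y_1}\sim s^2\lambda^2/2$ as $\lambda\downarrow0$ and the one-sided Gärtner–Ellis theorem [16, Theorem 5].

### C. Entropy windows

Concentration of measure gave upper bounds in [5]. It also gives lower bounds, through an argument modeled on Gromov's comparison of separation and observable diameter [17].

We claim that there is $c_\delta>0$ such that, for large $n$, *any two Borel sets $B_1,B_2$ of measure at least $e^{-c_\delta n}$ contain points within distance $\delta$ of each other.*

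Suppose that $B_1,B_2$ are nonempty and contain no such points. Put

$$
\tilde B_j=\{x\in\mathbb R_+^n:\ \|x\|_1\ge\theta,\ x/\|x\|_1\in B_j\}.
$$

By independence, $\Pr(X\in\tilde B_j)\ge c\,\mu_n(B_j)$. The normalizations of two vectors $x,y$ differ by at most $2\|x-y\|_1/\|x\|_1$. Hence the $l_1$ distance $f(x)$ from $x$ to $\tilde B_1$ vanishes on $\tilde B_1$ and is at least $\delta\theta/2$ on $\tilde B_2$.

The Doob martingale differences $d_i$ of $f(X)$ satisfy $|d_i|\le X_i+a$. So for $|\lambda|\le\frac12$,

$$
\mathbb E[e^{\lambda d_i}\mid X_1,\dots,X_{i-1}]\le1+\tfrac12\lambda^2\,\mathbb E\big[(X_1+a)^2e^{(X_1+a)/2}\big]\le e^{C\lambda^2}.
$$

Chernoff's bound gives $\Pr(|f-\mathbb Ef|\ge\delta\theta/4)\le2e^{-cn}$. This event contains one of the $\tilde B_j$, which proves the claim.

Call $B_1,B_2$ *separated* if $|I_\alpha(P)-I_\alpha(Q)|>t$ for all $P\in B_1$ and $Q\in B_2$. By the claim, an exceptional set must contain one of two separated sets, up to measure $e^{-c_\delta n}$. Thus

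$$
m_n\ge\min\{\mu_n(B_1),\mu_n(B_2)\}-e^{-c_\delta n}.\tag{5}
$$

Next let $\omega_n=\inf_z\mu_n(I_\alpha\notin[z,z+t])$. Then

$$
\omega_n-2e^{-c_\delta n}\le m_n\le\omega_n .\tag{6}
$$

The upper bound holds because the complement of a window is exceptional. For the lower bound, let $A$ be the complement of an exceptional set. We may assume $\mu_n(A)>e^{-c_\delta n}$. Let $z$ be the largest number with $\mu_n(A\cap\{I_\alpha<z\})\le e^{-c_\delta n}$. For each $z'>z$ the claim forces $\mu_n(A\cap\{I_\alpha\ge z'+t\})<e^{-c_\delta n}$. Letting $z'\downarrow z$ shows that $A$ lies in the window $[z,z+t]$ up to measure $2e^{-c_\delta n}$.

## IV. Observability of Rényi entropies: The smallest exceptional set

### A. Non-vanishing tolerance

Put

$$
h(x)=\ln\Gamma(x+1)-x\ln x+x,\qquad \sigma(x)=\frac{a^ae^{-a}x^{a-1}}{\Gamma(a)},
$$

and let $\gamma(x)=\sigma(x)e^{a(1-x)}$ be the density of $X_1/a$. For a random variable $U\ge0$ with finite mean, or for its law, define

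$$
J(U)=D(U\|\gamma)+a(1-\mathbb EU),
$$

where $D$ is relative entropy. The functional $J$ is convex in the law. When it is finite, $U$ has a density $f$ and $J(U)=\mathbb E\ln(f/\sigma)(U)$.

**Main result.** *Fix $a>0$ and $\delta\in(0,2)$. Suppose that $t$ is bounded away from zero and that $L=\ln n-t\to\infty$. Then*

$$
-\ln m_n\sim\big[gn\,(e^{(\alpha-1)t}-1)\big]^{1/\alpha}\qquad(1<\alpha<\infty),\tag{7}
$$

$$
-\ln m_n\sim e^tL-\ln n\qquad(\alpha=\infty).\tag{8}
$$

*If $0<\alpha<1$ and in addition $t\to\infty$, then*

$$
-\frac1n\ln m_n=\frac{a(1-\alpha)}{\alpha}\,t+a\ln\frac2\delta+h(a)-h\Big(\frac a\alpha\Big)+o(1).\tag{9}
$$

*If $0<\alpha<1$ and $t$ is fixed, then*

$$
-\frac1n\ln m_n\to R=\inf\max\{J(U),J(V)\}\in(0,\infty),\tag{10}
$$

*where the infimum is over jointly distributed $U,V\ge0$ with*

$$
\mathbb EU,\ \mathbb EV\le1,\qquad \mathbb E(U-V)_+,\ \mathbb E(V-U)_+\le\frac\delta2,\qquad \mathbb EV^\alpha\ge e^{(1-\alpha)t}\,\mathbb EU^\alpha .\tag{11}
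$$

Taking $a=\frac12$ and $t=\varepsilon\ln n$ gives (1). With these choices, $-\ln m_n\sim\frac{\sqrt3}2n^{(1+\varepsilon)/2}$ for $\alpha=2$, while $-\ln m_n=\frac\varepsilon2n\ln n+\frac n2\ln\frac{\pi}{e\delta}+o(n)$ for $\alpha=\frac12$.

#### 1. $\alpha>1$ case

Write $N=\theta\|P\|_\alpha=(\theta/S)\|X\|_\alpha$ and $\rho=e^{(1-1/\alpha)t}$. Two entropies differ by more than $t$ exactly when the larger value of $N$ exceeds $\rho$ times the smaller. By (2) and the independence of $P$ and $S$,

$$
\begin{aligned}
\Pr(\|X\|_\alpha\ge(1+\eta)y)-2e^{-cn}&\le\mu_n(N\ge y)\le C\Pr(\|X\|_\alpha\ge y),\\
\Pr(\|X\|_\alpha\le(1-\eta)y)-2e^{-cn}&\le\mu_n(N\le y)\le C\Pr(\|X\|_\alpha\le y).
\end{aligned}\tag{12}
$$

For the upper bounds, intersect with $\{S\ge\theta\}$ and $\{S\le\theta\}$ respectively.

*Finite order.* The law of large numbers gives $N^\alpha/n\to g$ in probability. Chernoff's bound for nonnegative summands and (12) give $\mu_n(N^\alpha\le(1-\eta)gn)\le Ce^{-cn}$. Applying (3) to $X_i^\alpha-g$ and using (12), we get

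$$
-\ln\mu_n(N^\alpha\ge gn+y)\sim y^{1/\alpha}\qquad\text{for }cn\le y=o(n^\alpha).\tag{13}
$$

Here we used that $(1+\eta)^\alpha(gn+y)-gn=y(1+O(\eta))$ and that $y^{1/\alpha}=o(n)$.

Let $\beta$ be the right side of (7). Then $\beta\le g^{1/\alpha}ne^{-(1-1/\alpha)L}=o(n)$, and $\rho^\alpha/(\rho^\alpha-1)$ is bounded. The complement of

$$
\{(1-\eta)gn\le N^\alpha\le(1-\eta)gn\rho^\alpha\}
$$

is exceptional, and its measure is $\exp[-\beta(1+O(\eta)+o(1))]$.

Conversely, the sets

$$
B_1=\{N^\alpha\le(1+\eta)gn\},\qquad B_2=\{N^\alpha\ge(1+2\eta)gn\rho^\alpha\}
$$

are separated. We have $\mu_n(B_1)\to1$ and $\mu_n(B_2)=\exp[-\beta(1+O(\eta)+o(1))]$. Now (5) proves (7).

*Infinite order.* Here $\rho=e^t=ne^{-L}$, and we put $\beta=\rho L-\ln n$. For $L\ge1$,

$$
\frac{\rho L}{\ln n}=\frac{e^t}{1+t/L}\ge\frac{e^t}{1+t}\ge1+c .
$$

So $\beta$ is of the order of $\rho L$, which is $o(n)$.

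The probability $\Pr(\max_i X_i\ge y)$ lies between $\frac12\min\{1,n\Pr(X_1\ge y)\}$ and $n\Pr(X_1\ge y)$. Hence (12) gives

$$
-\ln\mu_n(N\ge y)\sim y-\ln n\qquad\text{for }(1+c)\ln n\le y=o(n).\tag{14}
$$

From $\Pr(\max_i X_i\le y)=(1-\Pr(X_1>y))^n$ and (12) we also get, for large $n$,

$$
\begin{aligned}
\mu_n(N\le(1-\eta)L)&\le C\exp(-\rho e^{\eta L/2}),\\
\mu_n(N\le(1+\eta)L)&\ge(1-e^{-L})^n-2e^{-cn}\ge e^{-3\rho}.
\end{aligned}
$$

Note that $\rho e^{\eta L/2}\gg\beta\gg\rho$. The exceptional set $\{N\notin[(1-\eta)L,(1-\eta)\rho L]\}$ therefore has measure $\exp[-\beta(1+O(\eta)+o(1))]$. The separated sets $B_1=\{N\le(1+\eta)L\}$ and $B_2=\{N\ge(1+2\eta)\rho L\}$ give the matching bound in (5). This proves (8).

#### 2. $0<\alpha<1$ case

Here $m_n$ can be far smaller than the error term in (5), so another lower bound is needed. We construct random critical pairs, each of which an exceptional set has to meet.

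Put

$$
M(P)=\frac1n\sum_i(np_i)^\alpha,\qquad r=e^{(1-\alpha)t},\qquad b=\frac a\alpha,\qquad\kappa=h(a)-h(b).
$$

Then $I_\alpha(Q)-I_\alpha(P)>t$ exactly when $M(Q)>rM(P)$.

*Random critical pairs.* Let $U,V\ge0$ have finite means and finite $J$. Let $\lambda=\lambda_n\in(0,1]$, and assume $\limsup\lambda\,\mathbb EU<1$ and $\mathbb EV<1$. Take independent copies $(U_i,V_i)$ of $(U,V)$ and set

$$
p_i=\frac{\lambda U_i}n,\quad q_i=\frac{V_i}n\quad(i\ge2),\qquad p_1=1-\sum_{i\ge2}p_i,\quad q_1=1-\sum_{i\ge2}q_i .
$$

With probability tending to one we have $p_1,q_1\ge c$. Moreover,

$$
\tfrac12\|P-Q\|_1=\max\Big\{\sum_{i\ge2}(p_i-q_i)_+,\ \sum_{i\ge2}(q_i-p_i)_+\Big\}.\tag{15}
$$

We claim that if this pair is critical with probability tending to one, then

$$
-\frac1n\ln m_n\le\Lambda+o(1),\qquad\Lambda=\max\{J(U)-a\ln\lambda,\ J(V)\}.\tag{16}
$$

Under $\mu_n$, the variables $x_i=np_i$, $i\ge2$, have joint density

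$$
\frac{\Gamma(\theta)}{\Gamma(a)^n\,n^{a(n-1)}}\;p_1^{a-1}\prod_{i\ge2}x_i^{a-1}.
$$

By Stirling's formula this equals $e^{O(\ln n)}\prod_{i\ge2}\sigma(x_i)$ when $p_1\ge c$. Let $f$ be the density of $U$. At the sampled point, the log-likelihood ratio of our $P$ with respect to $\mu_n$ is then

$$
\sum_{i\ge2}\Big[\ln\frac{f}{\sigma}(U_i)-a\ln\lambda\Big]+O(\ln n).
$$

The same holds for $Q$, with $V$ in place of $U$ and $\lambda=1$.

Let $G$ be the event that $P,Q$ form a critical pair and that both likelihood ratios are at most $e^{n(\Lambda+\eta)}$. The law of large numbers gives $\Pr(G)\to1$. Condition on $G$, choose one member of the pair by a fair coin, and call its law $\nu_n$. For large $n$,

$$
\frac{d\nu_n}{d\mu_n}\le2e^{n(\Lambda+\eta)},\qquad\nu_n(\mathcal E)\ge\frac12\ \text{ for every exceptional }\mathcal E.\tag{17}
$$

This proves (16).

*Growing tolerance.* Let $U^\alpha$ have the gamma law with shape $b$ and mean one. Then $f(x)=\alpha b^bx^{a-1}e^{-bx^\alpha}/\Gamma(b)$, and substitution gives $J(U)=\kappa$. This is the type of law that Kim and Ramanan [13] obtain by conditioning on a small norm. Let $V$ be uniform on $[(1-\eta)\delta/2,\delta/2]$, and take

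$$
\lambda=(1-2\eta)(\delta/2)\,r^{-1/\alpha}\to0 .
$$

The first coordinate contributes at most $n^{\alpha-1}=r^{-1}e^{-(1-\alpha)L}=o(\lambda^\alpha)$ to $M(P)$. So $M(P)/\lambda^\alpha\to1$ in probability, whereas $M(Q)\ge(1-1/n)[(1-\eta)\delta/2]^\alpha$. Together with (15), this shows that the pair is critical with probability tending to one. Since $\lambda\to0$, for large $n$ we have

$$
\Lambda=b\ln r+a\ln(2/\delta)+\kappa-a\ln(1-2\eta).
$$

This proves "$\le$" in (9).

For the other direction, let $\|P-Q\|_1\le\delta$. Subadditivity and concavity of $x^\alpha$ give

$$
M(Q)-M(P)\le\frac1n\sum_i[n(q_i-p_i)_+]^\alpha\le(\delta/2)^\alpha .
$$

Hence the member of a critical pair with the lower entropy satisfies

$$
M\le s:=\frac{(\delta/2)^\alpha}{r-1},\tag{18}
$$

and the set $\{M\le s\}$ is exceptional.

To measure it, intersect with the independent event $\theta\le S\le\theta+1$. There the variables $x_i=X_i/a=(S/\theta)np_i$ satisfy $\sum x_i\ge n$, so their joint density $\prod\gamma(x_i)$ is at most $\prod\sigma(x_i)$. With $s'=s(1+1/\theta)^\alpha$, (2) gives

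$$
\begin{aligned}
\mu_n(M\le s)&\le C\sqrt n\int_{\sum x_i^\alpha\le ns'}\prod_i\sigma(x_i)\,dx\\
&\le C\sqrt n\,\Big(e^b\int_0^\infty e^{-bx^\alpha/s'}\sigma(x)\,dx\Big)^n=C\sqrt n\,\big(s'^{\,b}e^{-\kappa}\big)^n .
\end{aligned}
$$

As $r\to\infty$, we have $-b\ln s'=b\ln r+a\ln(2/\delta)+o(1)$. This completes the proof of (9).

*Fixed tolerance.* Choose $c_1,c_2>0$ with $c_2<\delta/2$ and $rc_1^\alpha<c_2^\alpha$. The pair $(c_1X_1/a,\,c_2X_1/a)$ has finite $J$ and satisfies (11) strictly, so $R<\infty$.

Mix the joint law of a nearly optimal pair with a small multiple of this one. All the constraints become strict, and by convexity the new pair is still nearly optimal. With $\lambda=1$, the law of large numbers and (15) show that the resulting $P,Q$ are critical with probability tending to one. Thus (16) gives $-n^{-1}\ln m_n\le R+o(1)$.

For the other direction, let $\mathcal M$ be the set of laws on $[0,\infty)$ with mean at most one, equipped with the bounded Lipschitz metric. It is compact, and the $\alpha$-th moment is continuous on it by uniform integrability. Let $\pi_P\in\mathcal M$ be the empirical law of the numbers $np_i$. We need the facts that $J$ is lower semicontinuous on $\mathcal M$ and that, for closed $F\subset\mathcal M$,

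$$
\limsup\frac1n\ln\mu_n(\pi_P\in F)\le-\inf_FJ .\tag{19}
$$

For spheres these are in [12,13]. The following argument covers every $a$.

Let $\gamma'$ be the gamma law with shape $a$ and rate $a'\in(0,a)$. For $\pi\in\mathcal M$,

$$
D(\pi\|\gamma')+a-a'-a\ln(a/a')=J(\pi)-a'\Big(1-\int x\,d\pi\Big).\tag{20}
$$

Letting $a'\to0$ shows that $J$ is a uniform limit of lower semicontinuous functions, and so is lower semicontinuous.

On the event $\theta\le S\le\theta+1$, the empirical law of the $X_i/a$ is within $1/\theta$ of $\pi_P$. On the same event their joint density with respect to $\gamma'^{\otimes n}$ is at most $(a/a')^\theta e^{-(a-a')n}$. Sanov's theorem [18] bounds the $\gamma'^{\otimes n}$-probability that the empirical law lies in a closed set by $\exp[-n\inf D(\cdot\|\gamma')+o(n)]$, the infimum being over that set. Apply it to a closed neighborhood of $F$ and use (2). Then shrink the neighborhood, which is allowed because $D(\cdot\|\gamma')$ has compact level sets. By (20), the left side of (19) is at most $a'-\inf_FJ$. Letting $a'\to0$ proves (19).

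The only zero of $J$ on $\mathcal M$ is $\gamma$. If $R$ were zero, both marginals of a minimizing sequence would tend to $\gamma$, contradicting the last constraint in (11). So $R>0$.

Fix $0<R'<R$ and let $\mathcal K=\{\pi\in\mathcal M:J(\pi)\le R'\}$. We claim that for some $\zeta>0$ the set $\{P:\operatorname{dist}(\pi_P,\mathcal K)\ge\zeta\}$ is exceptional for every $n$.

If not, there is a sequence of critical pairs with $M(Q)>rM(P)$ whose empirical laws both approach $\mathcal K$. The joint empirical laws of $(np_i,nq_i)$ are tight. A subsequential limit has both marginals in $\mathcal K$. It satisfies (11), by Fatou's lemma and the continuity of the $\alpha$-th moment. This contradicts $R'<R$.

Now (19) gives $-n^{-1}\ln m_n\ge R'-o(1)$. Letting $R'\uparrow R$ proves (10) and completes the proof of the main result.

### B. Vanishing tolerance

Let $\alpha\ne1$ be finite and let $t\to0$. We show that the threshold for $m_n\to0$ is $t\asymp n^{-1/2}$, and we find the rate above it. Define

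$$
w_-(\beta)=v\sqrt{2\beta/n},\qquad
w_+(\beta)=\begin{cases}\displaystyle\max_{0\le z\le\beta}\Big[\frac{z^\alpha}{gn}+v\sqrt{2(\beta-z)/n}\Big],&\alpha>1,\\[2mm] w_-(\beta),&\alpha<1.\end{cases}
$$

*If $\sqrt n\,t\to\tau<\infty$, then, with $\Phi$ the standard normal distribution function,*

$$
m_n\to2\Phi\big(-|1-\alpha|\tau/(2v)\big).\tag{21}
$$

*If $t\to0$ and $\sqrt n\,t\to\infty$, then*

$$
-\ln m_n\sim\beta,\qquad\text{where }\ w_-(\beta)+w_+(\beta)=|1-\alpha|\,t.\tag{22}
$$

For the proof, put $Z=\sum_i(\theta p_i)^\alpha/(gn)$. Then $\ln Z$ equals $(1-\alpha)I_\alpha$ up to a deterministic constant. Let

$$
Y_i=X_i^\alpha/g-1-\alpha(X_i/a-1),\qquad W=\frac1n\sum_iY_i,\qquad T=S/\theta-1 .
$$

The $Y_i$ are centered with variance $v^2$, and

$$
Z=\frac{1+W+\alpha T}{(1+T)^\alpha},\qquad \ln Z=W+O(W^2+T^2)\quad\text{as }W,T\to0.\tag{23}
$$

Hence $\sqrt n\ln Z$ converges in law to a centered Gaussian of variance $v^2$, and the distribution functions converge uniformly. The best window for a Gaussian is the symmetric one, so (6) gives (21).

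In (22) we have $\beta\to\infty$ and $\beta=o(n)$. For each fixed $k>0$,

$$
-\ln\Pr\big(\pm W\ge w_\pm(k\beta)\big)\sim k\beta .
$$

For the upper tail with $\alpha>1$ this is (3) with $q=g^{1/\alpha}$, because $nw_+$ is the inverse function of the right side of (3). In the other three cases it is (4).

By (2), we have $T^2\le8\beta/\theta$ outside an event of probability $2e^{-2\beta}$. Also $\beta/n=o(w_\pm(\beta))$ and $w_\pm(\beta)\to0$. Since $Z$ is increasing in $W$, (23) shows that replacing $W$ by $\ln Z$ moves the thresholds only by a factor $1+o(1)$. Such factors do not affect the rate, because $w_\pm(k\beta')\ge\sqrt k\,w_\pm(\beta')$ for all $k\ge1$ and $\beta'>0$.

The sets $\{\ln Z<-w_-(\beta)\}$ and $\{\ln Z>w_+(\beta)\}$ therefore both have measure $e^{-\beta(1+o(1))}$. They are separated, and their union is exceptional. With (5), this proves (22).

### C. Stable families and change of prior

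In Lesche's criterion one family must serve for every $\varepsilon$. One may also ask how much depends on the prior, a choice treated as inessential in [5]. The main result answers both questions.

*For a positive sequence $\beta_n$, the following are equivalent.*

1. *$\limsup\ln\beta_n/\ln n\le1/\alpha$ in the case $1<\alpha\le\infty$, or $\beta_n=o(n\ln n)$ in the case $0<\alpha<1$.*
2. *Some stable family has $\mu_n(A_n)\ge1-e^{-\beta_n}$ for all $n$.*
3. *For every sequence of priors with $d\nu_n/d\mu_n\le e^{\beta_n}$, some stable family has $\nu_n(A_n)\to1$.*

Assume statement 1. By (7)–(9) there are integers $n_1<n_2<\cdots$ such that $m_n(k^{-1}\ln n,1)<e^{-\beta_n}$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$, let $A_n$ be the complement of a corresponding exceptional set. For $n<n_1$, let $A_n=\mathbb P_n$. Given $\varepsilon$, the radius $\delta=1$ works for all but finitely many $n$. Uniform continuity on each remaining simplex supplies a $\delta$ that works for all $n$. This proves statement 2. Applying it to $\beta_n+\ln n$ proves statement 3.

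Statement 2 gives $\beta_n\le-\ln m_n(\varepsilon\ln n,\delta_\varepsilon)$ for every $\varepsilon$. By (7)–(9), this implies statement 1.

Finally, suppose that statement 1 fails. For fixed $\varepsilon\in(0,1)$, fixed $\delta$ and large $n$, there is a prior with density at most $m_n^{-2}$ that gives mass at least $\frac13$ to every exceptional set. For $\alpha<1$ it is the prior in (17). For $\alpha>1$ it is the equal mixture of $\mu_n$ conditioned on the sets $B_1$ and $B_2$ of Section IV A 1, by the observation preceding (5).

The leading term of $-\ln m_n$ does not depend on $\delta$. So for a small fixed $\varepsilon$ there are $n_1<n_2<\cdots$ such that the prior for $n=n_k$ and $\delta=1/k$ has density at most $e^{\beta_{n_k}}$. Use these priors, and use $\mu_n$ for all other $n$. Every stable family then has $\nu_{n_k}(A_{n_k})\le\frac23$ for large $k$, so statement 3 fails.

In summary, the conclusion of [5] holds for all priors with density at most $\exp(n^{1/\alpha+o(1)})$ when $\alpha>1$, and at most $\exp(o(n\ln n))$ when $\alpha<1$. Neither bound can be relaxed.

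## V. Observability of Rényi entropies: Unrestricted perturbations

An error of measurement need not keep a distribution inside a prescribed set. The relevant quantity is then $u_n$.

*Fix $a>0$, $\delta\in(0,2)$ and $\varepsilon\in(0,1)$, and let $t=\varepsilon\ln n$. If $1<\alpha\le\infty$, then $u_n\to1$ and*

$$
-\ln(1-u_n)\sim\begin{cases}-an\ln(1-\delta/2),&\varepsilon<\frac12,\\[1mm] \dfrac{a\delta}2\,n^{1-\varepsilon(1-1/\alpha)},&\varepsilon\ge\frac12.\end{cases}\tag{24}
$$

*If $0<\alpha<1$, then*

$$
-\ln u_n\sim an\ln(2/\delta).\tag{25}
$$

We first estimate the measure of distributions that put a fixed weight on few microstates. Fix $0<x'<x<1$ and let $1\le k=o(n)$. If $K\subset\{1,\dots,n\}$ has $k$ elements, then $P(K^c)$ has the beta density

$$
\frac{y^{\theta-ka-1}(1-y)^{ka-1}}{\mathrm B(\theta-ka,ka)} .
$$

By Stirling's formula, both $\binom nk$ and $1/\mathrm B(\theta-ka,ka)$ are $e^{o(n)}$. A union bound, and then the case $K=\{1\}$, give

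$$
\mu_n\{P:\ P(K^c)\le x\text{ for some }|K|\le k\}\le x^\theta e^{o(n)},\qquad
\mu_n(x'\le1-p_1\le x)=x^\theta e^{o(n)}.\tag{26}
$$

### A. $\alpha>1$ case

Call $P$ *safe* if it lies in no critical pair, and put $\rho=n^{\varepsilon(1-1/\alpha)}$. Let $e_1=(1,0,\dots,0)$. Lesche's perturbation $Q=(1-\delta/2)P+(\delta/2)e_1$ lies within $\delta$ of $P$ and has $\|Q\|_\alpha\ge\delta/2$. Hence every safe $P$ satisfies

$$
\|P\|_\alpha\ge d:=\frac{\delta}{2\rho}.\tag{27}
$$

Suppose first that $\varepsilon\ge\frac12$. By (13) or (14), the set (27) has measure $e^{-\theta d(1+o(1))}$.

Conversely, let $(1+\eta)d\le\|P\|_\alpha<(1+2\eta)d$, where $(1+2\eta)\delta\le2$. Such $P$ have measure $e^{-(1+\eta)\theta d(1+o(1))}$. For large $n$ and every $Q$ within $\delta$ of $P$,

$$
\|Q\|_\alpha\le\|P\|_\alpha+\frac\delta2\le\Big(1+\frac\rho{1+\eta}\Big)\|P\|_\alpha\le\rho\|P\|_\alpha,
$$

$$
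\|Q\|_\alpha\ge n^{-(1-1/\alpha)}\ge\rho^{-2}\ge\|P\|_\alpha/\rho .
$$

So these $P$ are safe, which proves the second line of (24).

Now suppose that $\varepsilon<\frac12$. Let $P$ be safe and put $K=\{i:p_i>(\ln n)/n\}$, so that $|K|\le n/\ln n$. Assume $P(K)\le\delta/2$. As in entropy smoothing [19], we remove the weight on $K$ and spread it uniformly over all microstates. The resulting $Q$ lies within $\delta$ of $P$ and satisfies

$$
\|Q\|_\alpha\le\Big(\frac{1+\ln n}n\Big)^{1-1/\alpha}=o(\rho^{-2}).
$$

By (27), the pair $P,Q$ is critical for large $n$, a contradiction. Hence $P(K^c)<1-\delta/2$, and (26) gives $1-u_n\le(1-\delta/2)^\theta e^{o(n)}$.

Conversely, if $p_1\ge\delta/2+\eta$, every distribution within $\delta$ of $P$ has $l_\alpha$ norm in $[\eta,1]$. Such a $P$ is safe for large $n$. By (26), $1-u_n\ge(1-\delta/2-\eta)^\theta e^{o(n)}$. This completes the proof of (24).

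### B. $0<\alpha<1$ case

Let $P$ belong to a critical pair, and let $Q$ be the member with the lower entropy, possibly $P$ itself. By (18), $M(Q)\le s\to0$. Put $\zeta=s^{1/(1+\alpha)}$ and $K=\{i:nq_i>\zeta\}$. Then $|K|\le\zeta n$ and $Q(K^c)\le\zeta$, so $P(K^c)\le\delta/2+\zeta$. By (26), $u_n\le(\delta/2+\eta)^\theta e^{o(n)}$.

Conversely, let $\delta/4\le1-p_1\le\delta/2$. Then $P$ lies within $\delta$ of $e_1$, whose entropy is zero. The normalized vector $(p_2,\dots,p_n)/(1-p_1)$ is independent of $p_1$ and has law $\mu_{n-1}$. By the law of large numbers, $M(P)\ge c$ with conditional probability tending to one. For such $P$ we have $I_\alpha(P)\ge\ln n-C>t$, so the pair $P,e_1$ is critical. Now (26) gives $u_n\ge(\delta/2)^\theta e^{o(n)}$, which proves (25).

## VI. Conclusions

We have found the logarithmic asymptotics, with exact constants, of the smallest set whose removal restores Lesche's inequality for Rényi entropies. At tolerance $\varepsilon\ln n$ this set is far smaller than the bounds of [5] indicate, and no other choice of set improves the rates in (1).

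The two ranges of $\alpha$ behave differently. For $\alpha>1$, an asymptotically optimal choice keeps a window of entropy values, and the leading rate does not depend on $\delta$. Stability on the remaining set holds only because the entropy varies little there. A typical distribution is still a point of instability once its perturbations may leave that set. For $\alpha<1$, a typical distribution withstands every perturbation of size $\delta$.

Some limits should be stated. The order, the Dirichlet parameter and the radius were fixed as $n$ grew. We did not treat tolerances within a bounded distance of $\ln n$, or vanishing tolerances at $\alpha=\infty$. For $\alpha<1$ and fixed tolerance, the rate is given by the convex program (10)–(11), which we have not solved in closed form.

## References

[1] A. Rényi, in *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, Vol. 1 (1961) 547.

[2] L.L. Campbell, Inform. Control **8** (1965) 423; T.C. Halsey, M.H. Jensen, L.P. Kadanoff, I. Procaccia and B.I. Shraiman, Phys. Rev. A **33** (1986) 1141.

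[3] B. Lesche, J. Stat. Phys. **27** (1982) 419.

[4] S. Abe, Phys. Rev. E **66** (2002) 046134.

[5] P. Jizba and T. Arimitsu, Phys. Rev. E **69** (2004) 026128; cond-mat/0307698.

[6] B. Lesche, Phys. Rev. E **70** (2004) 017102.

[7] R. Hanel, S. Thurner and C. Tsallis, EPL **85** (2009) 20005.

[8] A. El Kaabouchi, A. Le Méhauté, L. Nivanen, C.J. Ou and A.Q. Wang, arXiv:0810.3860.

[9] K.M.R. Audenaert, J. Phys. A **40** (2007) 8127; E.P. Hanson and N. Datta, arXiv:1909.06981.

[10] G. Schechtman and J. Zinn, Proc. Amer. Math. Soc. **110** (1990) 217.

[11] Z. Kabluchko, J. Prochno and C. Thäle, arXiv:1709.09470 and arXiv:1906.03599.

[12] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120** (2001) 1.

[13] S.S. Kim and K. Ramanan, J. Appl. Probab. **55** (2018) 1060; arXiv:1509.05442.

[14] C. Nadal, S.N. Majumdar and M. Vergassola, arXiv:0911.2844; J. Szavits-Nossan, M.R. Evans and S.N. Majumdar, arXiv:1406.3573.

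[15] A.V. Nagaev, Theory Probab. Appl. **14** (1969) 51 and 193.

[16] F. Brosset, T. Klein, A. Lagnoux and P. Petit, *Large deviations at the transition for sums of Weibull-like random variables*, in *Séminaire de Probabilités LI* (Springer, 2022); arXiv:2007.08164, whose theorem numbers we use.

[17] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces* (Birkhäuser, Boston, 1999), Ch. 3½.

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998), Sec. 6.2.

[19] R. Renner and S. Wolf, in *Proc. IEEE Int. Symp. Inform. Theory* (2004) 233.
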